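# Sharp Worst-Case Error for Predictively Oriented Inference on Finite Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictively oriented (PrO) inference with the logarithmic score fits a mixture of model distributions under a $\phi$-divergence penalty. We determine its worst-case expected excess risk for models with $K\ge3$ arbitrary components, a uniform prior and $n\ge10K$ observations. For every strictly convex, differentiable $\phi$ whose derivative satisfies a doubling condition, we give a formula for the optimally tuned risk, capped at one. The formula is exact up to factors depending only on $\phi$. It gives $\sqrt{K\log K/n}$ for the Kullback–Leibler (KL) penalty, $\sqrt{K/n}$ for Jensen–Shannon, $(K/n)\log(n/K)$ for Hellinger, and a constant for $\chi^2$. The lower bounds hold even when the data come from a mixture of the components and the penalty is tuned by an oracle that knows the sample and the truth. Within this class of penalties, the minimax order $K/n$ is attained if and only if $\phi'$ is bounded above and $-t\phi'(t)$ stays bounded away from zero and infinity as $t\downarrow0$. The upper bounds follow from an inequality that converts dual slacks into risk guarantees. For a fixed Gaussian location grid and data with bounded fourth moment, we show that the best uniform rate of any deterministic KL schedule is $n^{-3/4}$.

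**Keywords:** predictive risk, $\phi$-divergence, lower bounds, conjugate duality, misspecification.

## 1. Introduction

When no single member of a statistical model describes the data, a mixture of its members may still predict well. PrO inference [7] chooses the mixture by scoring its predictive distribution and penalizing its divergence from a prior. The user must select a divergence and a regularization parameter $\varepsilon$.

Javeed, Kouri, Portone and White [5] study the logarithmic score with a general $\phi$-divergence. They derive a finite-dimensional dual problem and bound the excess predictive risk of an exact solution by
$$
2\Delta_n^\infty+\inf_{\rho\ge0}\{A(\rho)+\varepsilon\rho\}.\tag{1}
$$
Here $\Delta_n^\infty$ is the largest deviation between empirical and expected loss, and $A(\rho)$ is the smallest excess risk available at divergence at most $\rho$. The term $\Delta_n^\infty$ can be infinite even on a finite sample space. Moreover, (1) never worsens as $\varepsilon$ decreases, so it cannot show how much regularization is needed.

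Our first contribution is the sharp replacement for (1) over models with $K\ge3$ components, a uniform prior and $n\ge10K$. The components and the data distribution are unrestricted, and $\phi$ is subject to a mild regularity condition (Assumption 3.1). With $r=K/n$ and $\psi(u)=(\phi^*)'(-u)$, the optimally tuned worst-case risk has the order of
$$
\inf_{\varepsilon>0}\Big\{r+\varepsilon\phi'(K)+\max_{0\le d\le1}d\,\psi(d/\varepsilon)+r\max_{r\le d\le1}\log\frac{r}{d\,\psi(d/\varepsilon)}\Big\},\tag{2}
$$
when both quantities are capped at one. No data-driven choice of $\varepsilon$ improves this order. Under KL regularization, three components already force the rate $n^{-1/2}$. We deduce from (2) that the minimax order $K/n$ is attained exactly by the penalties whose derivative behaves like that of the reverse KL divergence at zero and at infinity.

Our second contribution is the inequality behind the upper bound. In [5], the optimality conditions certify numerical accuracy. We show that, in finite models, the dual slacks also certify statistical accuracy. The inequality holds simultaneously over mixing vectors and uses no curvature of the penalty.

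Several earlier results are close to this setting. Diebold, Shin and Zhang [4] proposed divergence-penalized mixture weights for forecast combination and compared them empirically. The guarantees in [7] are of order $n^{-1/2}$, up to logarithms, under uniform-deviation or exponential-moment conditions. Dalalyan and Sebbar [3] prove oracle inequalities for the unpenalized estimator, chiefly for densities bounded above and below. For arbitrary components, Compton et al. [2] show that the minimax expected risk has order $K/n$ when the truth is a mixture. Their estimator uses coverings, and their extension to misspecification loses logarithmic factors. The Soft-Bayes algorithm [9] has average regret $O(\sqrt{K\log K/n})$, the order that we find for KL regularization, but it is a different procedure. To our knowledge, matching upper and lower bounds as a function of the penalty were not previously known.

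We borrow several ideas. Unobserved categories are a familiar source of log-loss lower bounds [8]. Bounded transforms of likelihood ratios in convex models appear in [10, 11]. Lower bounds on complementary products are standard in interior-point methods [12], and logarithmic barriers are standard in online portfolio selection [6].

Sections 2 and 3 set up the problem. Section 4 gives the dual certificate, and Section 5 proves (2) and characterizes the optimal penalties. Section 6 treats standard divergences and the Gaussian grid model of [5]. Section 7 lists what remains open.

## 2. Background and notation

### 2.1. Data and statistical model

An *instance* consists of probability densities $p_1,\dots,p_K$ with respect to a common measure and a distribution $P_0$ under which $\sum_jp_j>0$ almost surely. The observations $X_1,\dots,X_n$ are independent with law $P_0$, and $P_n$ is their empirical measure. The prior $\Pi$ is uniform on $\{1,\dots,K\}$. For $w$ in the probability simplex $W_K$, let $p_w=\sum_jw_jp_j$, with corresponding distribution $P_w$.

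### 2.2. Predictive risk

Define
$$
\mathcal R(w)=-P_0\log(p_w/p_\Pi)\in[-\log K,\infty],\qquad \mathcal E(w)=\mathcal R(w)-\inf_{W_K}\mathcal R .
$$
Dividing by $p_\Pi$ removes the need for integrability conditions. Whenever the benchmark risk of [5] is finite, $\mathcal E$ is the excess predictive risk considered there. We write $\omega(x)=x-1-\log x\ge0$, with $\omega(0)=\infty$.

## 3. Problem formulation

### 3.1. Standing assumptions

As in [5], $\phi:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, vanishes at $1$, and is infinite on $(-\infty,0)$.

**Assumption 3.1** (Problem assumptions).

1. $K\ge3$ and $r:=K/n\le1/10$.
2. $\phi$ is finite, strictly convex and differentiable on $(0,\infty)$.
3. $\sup_{t\ge3/2}\phi'(2t)/\phi'(t)<\infty$.

Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $\phi$. They may change from line to line.

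For $u\ge0$, let $\psi(u)=(\phi^*)'(-u)$, which is the minimizer of $t\mapsto\phi(t)+ut$. This function is continuous and nonincreasing, with $\psi(0)=1$ and $\psi(u)\to0$ as $u\to\infty$.

### 3.2. PrO inference and its worst-case risk

For $\varepsilon>0$, the PrO solution $\widehat w_\varepsilon$ is the unique minimizer over $W_K$ of
$$
-P_n\log p_w+\frac{\varepsilon}{K}\sum_{j=1}^K\phi(Kw_j).
$$
Define
$$
\mathcal M(\varepsilon)=\sup\mathbb E\,\mathcal E(\widehat w_\varepsilon),\qquad
\mathcal M^\star=\min\Big\{1,\inf_{\varepsilon>0}\mathcal M(\varepsilon)\Big\},
$$
where the supremum is over all instances. We also consider
$$
\mathcal M^{\rm or}=\min\Big\{1,\ \sup\mathbb E\inf_{\varepsilon>0}\mathcal E(\widehat w_\varepsilon)\Big\},
$$
where the supremum is only over instances on a finite sample space with $P_0\in\{P_w:w\in W_K\}$. Clearly $\mathcal M^{\rm or}\le\mathcal M^\star$. A lower bound on $\mathcal M^{\rm or}$ applies to every tuning rule, including cross-validation.

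Our bounds involve a shrinkage term and a missing-mass term:
$$
b(\varepsilon)=\varepsilon\phi'(K)+\max_{0\le d\le1}d\,\psi(d/\varepsilon),\qquad
v(\varepsilon)=r\max_{r\le d\le1}\log\frac{r}{d\,\psi(d/\varepsilon)}\in[0,\infty].
$$
Set $B(\varepsilon)=r+b(\varepsilon)+v(\varepsilon)$ and $B^\star=\min\{1,\inf_\varepsilon B(\varepsilon)\}$. Monotonicity of $\psi$ and the substitution $d\mapsto d/a$ give
$$
b(\varepsilon)\le b(a\varepsilon)\le a\,b(\varepsilon),\qquad a\ge1.\tag{3}
$$
The function $b$ is therefore continuous, and it increases strictly from $0$ to $\infty$.

## 4. Duality

### 4.1. Optimality conditions

Let $G_j(w)=P_n(p_j/p_w)$, so that $\sum_jw_jG_j(w)=1$. At $w=\widehat w_\varepsilon$, write $q_j=Kw_j$ and $G_j=G_j(w)$. In the dual problem of [5], $G_j$ is the average of the $p_j(X_i)$ weighted by the optimal dual variables $1/p_w(X_i)$.

The uniform vector lies in the interior of the domain of the objective. Hence there is a multiplier $\eta$ with $G_j-\eta\in\varepsilon\,\partial\phi(q_j)$ for every $j$. By strict convexity, $G_j-\eta$ determines $q_j$, and
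$$
G_j=\eta+\varepsilon\phi'(q_j)\ \text{ if }q_j>0,\qquad
G_j\le\eta+\varepsilon\phi'(K),\qquad
\min\{q_j,1\}=\psi\Big(\frac{(\eta-G_j)_+}{\varepsilon}\Big).\tag{4}
$$

### 4.2. A certificate for predictive risk

Let $\Lambda\ge K$ and $0<m\le1$. We call a strictly positive $w\in W_K$ *$(\Lambda,m)$-certified* if, for some $\bar\eta\in\mathbb R$, the complementary products
$$
\lambda_j=nw_j\{\bar\eta-G_j(w)\}
$$
satisfy $\min_j\lambda_j\ge m$ and $\sum_j\lambda_j\le\Lambda$. This condition can be checked from the data for any computed vector. When the components have disjoint supports, $\lambda_j$ is the pseudo-count that $w$ adds to component $j$.

**Theorem 4.1** (Risk certificate). *There is an absolute constant $C$ such that, for every instance with $K\ge3$ and every $z\ge0$, the following holds with probability at least $1-2e^{-z}$. Every $(\Lambda,m)$-certified $w$ satisfies*
$$
n\,\mathcal E(w)\le C\Big\{\Lambda+K\log\frac1m+z\log\frac{\Lambda+z}{m}\Big\}.
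$$
*Moreover, any estimator that is almost surely $(\Lambda,m)$-certified has expected excess risk at most $C\{\Lambda+K\log(1/m)\}/n$.*

The proof is in Appendix A. It is essential that $\log(1/m)$ is multiplied by $K$ and not by $\Lambda$. For KL regularization these quantities have orders $1/\varepsilon$ and $K+n\varepsilon\log K$, so their product would give a vacuous bound.

**Proposition 4.2** (PrO solutions are certified). *Suppose that Assumption 3.1 holds, $b(\varepsilon)<1/2$ and $v(\varepsilon/3)<\infty$. Then $\widehat w_\varepsilon$ is almost surely $(\Lambda,m)$-certified with*
$$
\Lambda=K+3n\,b(\varepsilon),\qquad m=\exp\{-v(\varepsilon/3)/r\}.
$$

*Proof.* Since $\sum_jw_jG_j=1$, the indices with $G_j\le2$ carry weight at least $1/2$. If $\eta>3$, then (4) gives $q_j\le\psi(1/\varepsilon)\le b(\varepsilon)<1/2$ for each of them, a contradiction. Therefore $d_j:=(\eta-G_j)_+\le3$, and $q_j\ge\psi(3/\varepsilon)>0$ for every $j$.

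Take $\bar\eta=\eta+\varepsilon\phi'(K)+r$. By (4),
$$
r+d_j\le\bar\eta-G_j\le r+d_j+\varepsilon\phi'(K).
$$
We also have $q_jd_j=d_j\psi(d_j/\varepsilon)\le3\max_{0\le d\le1}d\,\psi(d/\varepsilon)$. Multiplying the upper bound by $nw_j$ and summing gives $\sum_j\lambda_j\le\Lambda$.

For the lower bound, put $d=\max\{d_j/3,r\}\in[r,1]$. Then
$$
\lambda_j\ge\frac{(r+d_j)\,\psi(d_j/\varepsilon)}{r}\ge\frac{d\,\psi(3d/\varepsilon)}{r}\ge m.\qquad\square
$$

## 5. Predictive risk error

### 5.1. A least favorable categorical model

We construct a model in which strong regularization wastes weight on one group of components, while weak regularization gives too little weight to another.

Split $\{2,\dots,K\}$ into a set $\mathsf S$ of $\lfloor(K-1)/2\rfloor$ *rare* components and a set $\mathsf D$ of *decoys*. Then $K/4\le|\mathsf S|\le K/2$ and $|\mathsf D|\ge|\mathsf S|$. On the sample space $\{0,1,\dots,K\}$, let component $j$ be
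$$
(1-\tau_j)\delta_0+\tau_j\delta_j,\qquad
\tau_1=0,\quad\tau_j=\tau_{\mathsf D}\ \ (j\in\mathsf D),\quad\tau_j=\tau_{\mathsf S}\ \ (j\in\mathsf S),
$$
where $0\le\tau_{\mathsf D}\le1/2$ and $r\le\tau_{\mathsf S}\le1/2$. Let $P_0$ give mass $1/n$ to each point of $\mathsf S$ and the remaining mass to $0$.

This $P_0$ is the mixture with weight $1/(n\tau_{\mathsf S})$ on each rare component and the rest on component $1$. Thus $\mathcal E(w)=\mathrm{KL}(P_0\|P_w)$. Write the divergence as the sum over $x$ of the nonnegative terms $P_0(x)\log\{P_0(x)/P_w(x)\}-P_0(x)+P_w(x)$. Dropping $x=0$ gives
$$
\mathcal E(w)\ge\tau_{\mathsf D}\sum_{j\in\mathsf D}w_j+\frac1n\sum_{j\in\mathsf S}\omega(n\tau_{\mathsf S}w_j).\tag{5}
$$

Let $N_x$ count the observations equal to $x$, let $U=\{j\in\mathsf S:N_j=0\}$, and set
$$
\Omega=\{|U|\ge K/24,\ \ n-N_0\le5K\}.
$$
We have $|U|\le|\mathsf S|$ and $\mathbb E|U|=|\mathsf S|(1-1/n)^n\ge|\mathsf S|/3$. Hence $|U|\ge|\mathsf S|/6$ with probability at least $1/5$. Markov's inequality gives $\mathbb P(n-N_0>5K)\le1/10$, so $\mathbb P(\Omega)\ge1/10$. On $\Omega$ the term $\Delta_n^\infty$ in (1) is infinite, as one sees by letting $w_j\downarrow0$ for some $j\in U$.

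**Proposition 5.1** (Lower bounds along the regularization path). *Suppose that Assumption 3.1 holds.*

1. *If $\tau_{\mathsf D}=\tau_{\mathsf S}=1/2$, then on $\Omega$ we have $\mathcal E(\widehat w_\varepsilon)\ge cr$ for all $\varepsilon>0$.*
2. *If $b(\varepsilon_0)\le1/8$, then there are deterministic $\tau_{\mathsf D},\tau_{\mathsf S}$ such that, on $\Omega$,*
$$
\mathcal E(\widehat w_\varepsilon)\ge\tfrac1{24}\{v(8\varepsilon_0)-r-2b(\varepsilon_0)\}\quad\text{for all }\varepsilon\le\varepsilon_0,\tag{6}
$$
$$
\mathcal E(\widehat w_\varepsilon)\ge c\,b(\varepsilon_0)-Cr\quad\text{for all }\varepsilon\ge\varepsilon_0.\tag{7}
$$

*Proof.* Work on $\Omega$, and write $w=\widehat w_\varepsilon$ and $\alpha=N_0/\{np_w(0)\}$. Both $N_0/n$ and $p_w(0)$ lie in $[1/2,1]$, so $1/2\le\alpha\le2$. Moreover,
$$
G_j=(1-\tau_j)\alpha+\frac{N_j}{nw_j},
$$
where the last term is zero if $N_j=0$.

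In part 1, all indices in $U\cup\mathsf D$ have the same $G_j$ and hence the same weight. Let $x$ be their common value of $nw_j/2$. Since $|\mathsf D|\ge|U|$, (5) gives
$$
\mathcal E(w)\ge\frac{|U|}{n}\{x+\omega(x)\}\ge\frac{r\log2}{24}.
$$

For part 2, put $g=\varepsilon_0\phi'(K)\le b(\varepsilon_0)$. Let $d_b$ and $d_v$ attain the maxima in $b(\varepsilon_0)$ and $v(8\varepsilon_0)$, respectively. Choose
$$
\tau_{\mathsf S}=\max\{r,\ d_v/4+2g\}\le1/2.
$$

Suppose that $\varepsilon\le\varepsilon_0$. Since $G_1=\alpha$, (4) gives $\eta\ge\alpha-g$. For $j\in U$ it follows that $\eta-G_j\ge\tau_{\mathsf S}/2-g\ge d_v/8$, so $q_j\le\psi(d_v/(8\varepsilon_0))$. Because $\tau_{\mathsf S}\le d_v(1+2g/r)$,
$$
n\tau_{\mathsf S}w_j=\frac{\tau_{\mathsf S}q_j}{r}\le\Big(1+\frac{2g}{r}\Big)e^{-v(8\varepsilon_0)/r}.
$$
Now (5) and $\omega(x)\ge(-1-\log x)_+$ yield (6), whatever the value of $\tau_{\mathsf D}$.

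Suppose next that $\varepsilon\ge\varepsilon_0$, and put $\kappa=-\phi'(1/2)>0$. The choice of $\tau_{\mathsf D}$ depends on which part of $b(\varepsilon_0)$ dominates.

*Case 1: $d_b\psi(d_b/\varepsilon_0)\ge g+20r+2\kappa\varepsilon_0$.* Take $\tau_{\mathsf D}=d_b/4$. We have
$$
\sum_jw_j(G_j-\alpha)_+\le(n-N_0)/n\le5r,
$$
so the indices with $G_j\le\alpha+10r$ carry weight at least $1/2$. One of them has $q_j\ge1/2$, and (4) then gives $\eta\le\alpha+10r+\kappa\varepsilon$. For every decoy $j$,
$$
\frac{\eta-G_j}{\varepsilon}\le\frac{d_b/2+10r}{\varepsilon_0}+\kappa\le\frac{d_b}{\varepsilon_0},
$$
where the last step uses the case hypothesis and $\psi\le1$. Thus $q_j\ge\psi(d_b/\varepsilon_0)$. By (5), $\mathcal E(w)\ge d_b\psi(d_b/\varepsilon_0)/16\ge b(\varepsilon_0)/32$.

*Case 2: the inequality of Case 1 fails.* Since $\varepsilon_0\le g/\phi'(3)$, we have $b(\varepsilon_0)\le C(g+r)$. Take $\tau_{\mathsf D}=\varepsilon_0\phi'(K/2)/2$. Then $\tau_{\mathsf D}\le\tau_{\mathsf S}$, and the doubling condition gives $\tau_{\mathsf D}\ge cg$.

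If $w_1>1/2$, then $\eta=\alpha-\varepsilon\phi'(q_1)\le\alpha-2\tau_{\mathsf D}\le G_j$ for every decoy $j$. Each decoy then has $q_j\ge1$. Hence $1-w_1\ge1/4$, whether or not $w_1>1/2$. Using $\omega(x)\ge x/2-1$ in (5), we obtain
$$
\mathcal E(w)\ge\tau_{\mathsf D}(1-w_1)/2-r\ge cg-r,
$$
which proves (7). $\square$

### 5.2. Sharp excess risk bounds

**Theorem 5.2** (Worst-case excess predictive risk). *Suppose that Assumption 3.1 holds. For every $\varepsilon>0$,*
$$
\mathcal M(\varepsilon)\ge c\min\{1,\ r+b(\varepsilon)+v(8\varepsilon)\}.\tag{8}
$$
*If $b(\varepsilon)<1/2$, then*
$$
\mathcal M(\varepsilon)\le C\{r+b(\varepsilon)+v(\varepsilon/3)\}.\tag{9}
$$
*Furthermore,*
$$
\mathcal M^{\rm or}\asymp\mathcal M^\star\asymp B^\star.\tag{10}
$$

*Proof.* Theorem 4.1 and Proposition 4.2 give (9).

For the lower bounds, recall that $\mathcal E\ge0$ and $\mathbb P(\Omega)\ge1/10$. Part 1 of Proposition 5.1 gives $\mathcal M(\varepsilon)\ge\mathcal M^{\rm or}\ge cr$, so additive multiples of $r$ can be absorbed.

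Choose $\varepsilon_0\le\varepsilon$ with $b(\varepsilon_0)=\min\{b(\varepsilon),1/8\}$. By (7), $b(\varepsilon_0)\le C\mathcal M(\varepsilon)$. This proves (8) when $b(\varepsilon)>1/8$. Otherwise $\varepsilon_0=\varepsilon$, and (6) also gives $v(8\varepsilon)\le C\mathcal M(\varepsilon)$, so (8) holds again.

If $b(\varepsilon)<1/6$, then (3) and (9) give $\mathcal M(3\varepsilon)\le CB(\varepsilon)$. For all other $\varepsilon$ we have $1\le6B(\varepsilon)$. Hence $\mathcal M^\star\le CB^\star$.

Finally, choose $\varepsilon_0$ with $b(\varepsilon_0)=B^\star/20$. By (3),
$$
v(8\varepsilon_0)\ge B^\star-r-b(8\varepsilon_0)\ge\tfrac35B^\star-r.
$$
For the corresponding instance in part 2 of Proposition 5.1, (6) and (7) show that $\inf_\varepsilon\mathcal E(\widehat w_\varepsilon)\ge cB^\star-Cr$ on $\Omega$. Therefore $\mathcal M^{\rm or}\ge cB^\star$. $\square$

The quantity $d\,\psi(d/\varepsilon)/r$ acts as the pseudo-count of a component whose $G_j$ falls short of $\eta$ by $d$. Large pseudo-counts cost linearly, and small ones cost logarithmically. An optimal penalty must keep them of order one for all $d\in[r,1]$, and this requirement determines its shape.

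**Corollary 5.3** (Rate-optimal divergences). *Suppose that Assumption 3.1 holds, and consider the condition*
$$
0<\liminf_{t\downarrow0}\{-t\phi'(t)\}\le\limsup_{t\downarrow0}\{-t\phi'(t)\}<\infty.\tag{11}
$$

1. *For any fixed $K\ge3$, $\mathcal M^\star=O(1/n)$ if and only if (11) holds.*
2. *$\mathcal M^\star=O(K/n)$ uniformly over $K\ge3$ and $n\ge10K$ if and only if (11) holds and $\phi'$ is bounded above.*
3. *If $\phi(0)<\infty$, then $\mathcal M^\star\ge c\,(K/n)\log\log(n/K)$.*

*The same statements hold for $\mathcal M^{\rm or}$.*

*Proof.* By (10), it suffices to study $B^\star$. The substitution $u=-\phi'(t)$ shows that (11) is equivalent to $u\psi(u)\asymp1$ on $[1,\infty)$. Under this condition, $B(r)\le Cr\{1+\phi'(K)\}$. This proves sufficiency in parts 1 and 2.

Conversely, fix $K$ and suppose that $B(\varepsilon_n)\le ar$ for all large $n$. Taking $d=r$ in $v$ gives $\psi(r/\varepsilon_n)\ge e^{-a}$. Hence $r/\varepsilon_n\le u_0$ for some $u_0$ depending only on $a$ and $\phi$. The first term of $b$ gives $r/\varepsilon_n\ge\phi'(K)/a$. The two maxima give
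$$
e^{-a}\,\frac r{\varepsilon_n}\le u\psi(u)\le a\,\frac r{\varepsilon_n},\qquad u_0\le u\le1/\varepsilon_n.
$$
Letting $n\to\infty$ proves (11). We have also shown that $\phi'(K)\le au_0$, so $\phi'$ is bounded above if $a$ does not depend on $K$.

For part 3, note that $\int_0^\infty\psi=\phi^*(0)-\phi^*(-\infty)=\phi(0)$. Therefore
$$
\log(1/r)\min_{r\le d\le1}d\,\psi(d/\varepsilon)\le\int_r^1\psi(x/\varepsilon)\,dx\le\varepsilon\phi(0).
$$
Also $b(\varepsilon)\ge\varepsilon\phi'(3)\ge r\log\{\varepsilon\phi'(3)/r\}$. Together these give $B(\varepsilon)\ge r\log\log(1/r)-Cr$. Since $B\ge r$, the claim follows. $\square$

When $\phi(0)<\infty$, the benchmark risk is always attained at finite divergence, which is the most favorable case for (1). Part 3 shows that every such penalty satisfying Assumption 3.1 misses the minimax rate.

## 6. Examples

### 6.1. Standard divergences

For $\gamma\notin\{0,1\}$, the power divergence is generated by
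$$
\phi_\gamma(t)=\frac{t^\gamma-\gamma t+\gamma-1}{\gamma(\gamma-1)}.
$$
All the generators below satisfy parts 2 and 3 of Assumption 3.1.

**Corollary 6.1** (Divergence-specific rates). *For $K\ge3$ and $r=K/n\le1/10$, both $\mathcal M^\star$ and $\mathcal M^{\rm or}$ have the following orders.*

| Divergence | Generator | Order | Attained by $\varepsilon$ |
|---|---|---|---|
| Power, $\gamma>1$ (includes $\chi^2$) | $\phi_\gamma$ | $1$ | – |
| KL | $t\log t-t+1$ | $\min\{1,\sqrt{r\log K}\}$ | $\sqrt{r/\log K}$ |
| Jensen–Shannon | $t\log t-(1+t)\log\frac{1+t}2$ | $\sqrt r$ | $\sqrt r$ |
| Power, $0<\gamma<1$ (includes Hellinger) | $\phi_\gamma$ | $r\log(1/r)$ | $r$ |
| Power, $\gamma<0$ | $\phi_\gamma$ | $r\log(1/r)$ | $r^{1-\gamma}$ |
| Jeffreys | $(t-1)\log t$ | $\min\{1,r\log(1+\log K)\}$ | $r/\log K$ |
| Reverse KL | $t-1-\log t$ | $r$ | $r$ |

*Proof.* We evaluate $B^\star$. The upper estimates below keep their order when $\varepsilon$ is multiplied by a constant, so (9) gives the last column.

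*Power, $\gamma>1$.* If $\varepsilon\le\gamma-1$, then $\psi(1/\varepsilon)=0$ and $v=\infty$. Otherwise $b\ge(\gamma-1)\phi'(3)$.

*KL and Jensen–Shannon.* Here $\psi(u)$ equals $e^{-u}$ and $1/(2e^u-1)$, respectively. In both cases $b(\varepsilon)\asymp\varepsilon\phi'(K)$ and
$$
r/\varepsilon-r\log(1/r)\le v(\varepsilon)\le r/\varepsilon+r\log2.
$$
Since $r\log(1/r)\le(2/e)\sqrt r$ and $\phi'(K)\ge\log(3/2)$, it follows that $\inf_\varepsilon B\asymp\sqrt{r\phi'(K)}$.

*Power, $\gamma<1$, and reverse KL.* Put $a=1/(1-\gamma)$, with $a=1$ for reverse KL. Then $\psi(u)=(1+u/a)^{-a}$, and $b(\varepsilon)\asymp\varepsilon^{\min\{a,1\}}$ for $\varepsilon\le1$. If $a=1$, then $v(r)\le r\log2$, which settles this case.

If $a\ne1$, the listed $\varepsilon$ gives $b\le Cr$ and $v\le-r\log\psi(1/\varepsilon)\le Cr\log(1/r)$. For the lower bound, fix $\zeta$ with $\min\{a,1/a\}<\zeta<1$. If $\varepsilon^{\min\{a,1\}}\ge r^\zeta$, then $b\ge cr^\zeta\ge cr\log(1/r)$. Otherwise, take $d=1$ in $v$ when $a>1$ and $d=r$ when $a<1$. This gives, respectively,
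$$
v\ge(a\zeta-1)r\log(1/r)-Cr\qquad\text{and}\qquad v\ge(\zeta-a)r\log(1/r)-Cr .
$$
The term $Cr$ is absorbed because $B\ge r$.

*Jeffreys.* Here $1/(1+u)\le\psi(u)\le2/(2+u)$. Thus $b\asymp\varepsilon\log K$ and $r+v\asymp r+r\log(1+r/\varepsilon)$. With $x=\varepsilon\log K/r$, the result follows from the inequality
$$
x+\log\{1+(\log K)/x\}\ge\log(1+\log K)
$$
and the choice $x=1$. $\square$

Because (8) constrains $\varepsilon$ from both sides, the schedules cannot be interchanged. For fixed $K$, reverse KL attains its rate only when $\varepsilon\asymp1/n$. At $\varepsilon=1/n$, the worst-case risk under KL regularization does not even tend to zero.

### 6.2. Gaussian mixture example

For a fixed grid of Gaussian components, [5] obtains the rate $n^{-1/2}$ with KL regularization and $\varepsilon=n^{-1/2}$, using a finite fourth moment. Their figure also shows a reference line of order $n^{-1}$, for which no proof is given. We now determine what holds uniformly under a moment bound.

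Fix $K\ge3$, locations $\theta_1<\dots<\theta_K$ and $\sigma>0$, and let $p_j$ be the $N(\theta_j,\sigma^2)$ density. Fix $\nu\ge2$ and $M\ge1+\max_j|\theta_j|^\nu$. Under KL regularization, set
$$
V_n(\varepsilon)=\sup\{\mathbb E\,\mathcal E(\widehat w_\varepsilon):P_0|X|^\nu\le M\}.
$$
In this subsection, constants may depend on the grid, $\sigma$, $\nu$ and $M$.

**Proposition 6.2** (Uniform rates on a Gaussian grid). *As $n\to\infty$,*
$$
V_n(n^{-1/2})\asymp n^{-1/2}\qquad\text{and}\qquad\inf_{\varepsilon>0}V_n(\varepsilon)\asymp n^{-1+1/\nu}.
$$

*Proof.* By (4), the weights $w=\widehat w_\varepsilon$ are proportional to $e^{G_j/\varepsilon}$. Put $d_0=1-p_2(\theta_1)/p_1(\theta_1)>0$ and $d=\min\{\varepsilon,d_0\}$.

Choose $x\in[\theta_1,(\theta_1+\theta_2)/2]$ with $p_2(x)/p_1(x)=1-d$, and let $P_0=\delta_x$. Then $w_1$ is the largest weight, so $1\le G_1\le K$. Since $G_1-G_2=dG_1\le K\varepsilon$, we have $w_2\ge e^{-K}/K$. Also $\mathcal E(w)\ge1-p_w(x)/p_1(x)\ge dw_2$. Hence
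$$
V_n(\varepsilon)\ge c\min\{\varepsilon,1\}.
$$
Together with (9), this proves the first claim. It also proves the lower bound in the second claim for $\varepsilon>n^{-1+1/\nu}$.

Now suppose that $\varepsilon\le n^{-1+1/\nu}$, and put $x_n=n^{1/\nu}\le1/\varepsilon$. The distribution $P_0=(1-1/n)\delta_{\theta_1}+n^{-1}\delta_{x_n}$ satisfies the moment bound. With probability at least $1/3$, every observation equals $\theta_1$. On this event $G_1-G_K\ge d_0$, so $w_K\le e^{-d_0x_n}$.

For large $n$ and $j<K$, we have $p_j(x_n)\le e^{-cx_n}p_K(x_n)$. Thus $p_w(x_n)\le2e^{-cx_n}p_K(x_n)$. Comparing $p_w$ with the mixture $(1-1/n)p_w+p_K/n$ gives, for large $n$,
$$
\mathcal E(w)\ge\log(1-1/n)+\frac{cx_n-\log(2n)}{n}\ge c\,n^{-1+1/\nu}.
$$

For the upper bound, take $\varepsilon=1/n$, so that Proposition 4.2 applies with $\Lambda\le C$. We use the notation of Appendix A. Log ratios of the components are affine in $x$, so $|\log h_w(x)|\le F(x):=C(1+|x|)$. For $L\ge1$, treating $h_w\ge e^{-L}$ and $h_w<e^{-L}$ separately gives
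$$
\omega(h_w)\le CL\,H(h_w)+F\,\mathbf 1\{F>L\}.
$$
Apply (A.2) and the first inequality in (A.4), which does not involve $m$. With probability at least $1-e^{-z}$,
$$
n\,\mathcal E(w)\le CL(1+z)+CnL^{1-\nu}.
$$
Taking $L=n^{1/\nu}$ and integrating the tail bound completes the proof. $\square$

With four moments, the best uniform KL rate is therefore $n^{-3/4}$. Reverse KL attains $O(1/n)$ on the same grid without any moment condition. The least favorable distributions vary with $n$, so the proposition does not exclude faster convergence at the particular $P_0$ simulated in [5].

## 7. Conclusion

For finite models with a uniform prior, and under Assumption 3.1, the worst-case risk of PrO inference is determined by $\phi'(K)$ and the left tail of $(\phi^*)'$. Oracle tuning does not improve its order. Replacing the KL penalty by reverse KL improves the dependence on $n$ from $n^{-1/2}$ to $n^{-1}$, and Corollary 5.3 identifies all penalties in the class that do as well.

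The lower bounds also apply to any nonatomic prior. One partitions the parameter space into $K$ sets of equal prior mass and makes the model constant on each. By Jensen's inequality, the PrO density is then constant on each set, and the finite problem is recovered.

The upper bounds do not cover general continuous models or nonuniform priors. Finding the analogue of (2) in those settings remains open, as does identifying the leading constants.

## Appendix A. Proof of Theorem 4.1

All constants in this appendix are absolute. We use symmetrization, the contraction principle and the following consequence of Bousquet's inequality [1, Chapters 11–12]. Let $Z=\sup_fn(P_0-P_n)f$ over a separable class with $|f|\le2$ and $nP_0f^2\le4t$. Then, with probability at least $1-e^{-x}$,
$$
Z\le2\,\mathbb EZ+C(\sqrt{tx}+x).
$$
We also use the counting bound
$$
\binom{k+l}{k}=\sum_i\binom ki\binom li\le\sum_i\frac{(kl)^i}{(i!)^2}\le e^{2\sqrt{kl}}.
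$$

**Step 1: a deterministic reference mixture.** The function $\mathcal R$ is bounded below, and it is differentiable at strictly positive $w$ because $p_j/p_w\le1/w_j$. Hence $n\mathcal R(w)-\sum_j\log w_j$ has a strictly positive minimizer $\bar w\in W_K$. It satisfies
$$
nP_0(p_j/p_{\bar w})+1/\bar w_j=n+K,\qquad j=1,\dots,K.
$$
For $w\in W_K$, write $u_j=w_j/\bar w_j$ and $h_w=p_w/p_{\bar w}=\sum_j\pi_ju_j$. The functions $\pi_j=\bar w_jp_j/p_{\bar w}$ are nonnegative and sum to one. Multiplying the last display by $w_j$ and summing gives
$$
nP_0(h_w-1)+\sum_ju_j=K.\tag{A.1}
$$
Thus $nP_0\log h_w\le K$ for every $w$, which means that $n\mathcal E(\bar w)\le K$. Using (A.1) once more,
$$
n\,\mathcal E(w)\le K-nP_0\log h_w=\sum_ju_j+nP_0\,\omega(h_w).\tag{A.2}
$$

Define
$$
H(x)=\frac{(x-1)^2}{x+1},\qquad\chi(x)=\frac{2(1-x)}{1+x}.
$$
On $[0,\infty)$, the function $\chi$ is convex and $4$-Lipschitz, with $|\chi|\le2$ and $\chi^2\le4H$. Direct calculation gives
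$$
H(x)=x-1+\chi(x),\qquad\frac1x-1=\chi(x)+\frac{H(x)}x,\qquad H(x)\ge\tfrac13\min\{(x-1)^2,1\}.
$$
Set
$$
J(w)=K+nP_0\chi(h_w),\qquad J_n(w)=K+nP_n\chi(h_w).
$$
Both functions are continuous and convex, and both equal $K$ at $\bar w$. By (A.1), $J(w)=nP_0H(h_w)+\sum_ju_j$.

**Step 2: localization.** Let $t=C_0(\Lambda+z)$, where $C_0>4$ is a sufficiently large constant. We claim that, with probability at least $1-e^{-z}$,
$$
\sup\{J(w)-J_n(w):J(w)\le t\}\le t/2.\tag{A.3}
$$
Partition $\{J\le t\}$ into cells according to the vector $(\lfloor u_j\rfloor)_j$. Since $\sum_ju_j\le t$, there are at most $e^{2\sqrt{Kt}}$ cells.

If $w$ and $w'$ lie in one cell, then $|h_w-h_{w'}|\le1$. Therefore $(h_w-h_{w'})^2\le6H(h_w)+6H(h_{w'})$, and
$$
nP_0(h_w-h_{w'})^2\le12t.
$$
These differences lie in the span of $\pi_1,\dots,\pi_K$. Fix $w'$, and let $\sigma_i$ be independent Rademacher signs. Expansion in an orthonormal basis of this span in $L^2(P_0)$ and the Cauchy–Schwarz inequality give
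$$
\mathbb E\sup_{w\in\text{cell}}\sum_i\sigma_i(h_w-h_{w'})(X_i)\le\sqrt{12Kt}.
$$
By symmetrization and contraction, $\mathbb E\sup_{\text{cell}}(J-J_n)\le C\sqrt{Kt}$.

Apply Bousquet's inequality to each cell with $x=z+2\sqrt{Kt}$, and take a union bound. With probability at least $1-e^{-z}$, the supremum in (A.3) is at most $C(\sqrt{Kt}+\sqrt{tx}+x)$. Since $K/t$ and $z/t$ are at most $1/C_0$, the claim follows for large $C_0$.

Now let $w$ be certified. Its complementary products satisfy $nG_j(w)+\lambda_j/w_j=n\bar\eta=n+\sum_l\lambda_l$. Multiplying by $\bar w_j$ and summing gives $nP_n(1/h_w-1)+\sum_j\lambda_j/u_j\le\Lambda$. Consequently,
$$
J_n(w)+nP_n\frac{H(h_w)}{h_w}+m\sum_j\frac1{u_j}\le K+\Lambda<t/2.
$$
By convexity, $J_n<t/2$ on the whole segment from $\bar w$ to $w$. On the event (A.3), this segment therefore contains no point with $J=t$. It follows that $J(w)\le t$, and then that $J_n(w)\ge-t/2$. Thus every certified $w$ satisfies
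$$
nP_0H(h_w)+\sum_ju_j\le t,\qquad nP_n\frac{H(h_w)}{h_w}+m\sum_j\frac1{u_j}\le t.\tag{A.4}
$$

**Step 3: small likelihood ratios.** For $x>0$,
$$
\omega(x)\le CH(x)+\sum_{s=4}^\infty\mathbf 1\{x<e^{-s}\}.
$$
Under (A.4), we have $h_w\ge\min_ju_j\ge m/t$. Let $\mathcal S$ be the set of integers in $[4,\log(t/m)]$. Then (A.2) gives
$$
n\,\mathcal E(w)\le Ct+\sum_{s\in\mathcal S}nP_0\{h_w<e^{-s}\}.\tag{A.5}
$$
We may assume that $\mathcal S$ is nonempty. We control the terms by discretizations that become coarser as $s$ increases.

Put $a_j=|\log u_j|$ and $L=\log\{2t/(Km)\}\ge1$. By (A.4), $\sum_je^{a_j}\le Ke^L$. Jensen's inequality then gives $\sum_ja_j\le KL$.

For $s\in\mathcal S$, let $k_j$ be $(4/s)\log u_j$ rounded toward zero. Since $ae^{-a}$ decreases for $a\ge1$,
$$
\|k\|_1\le\frac4s\sum_ja_j\mathbf 1\{a_j\ge s/4\}\le M_s:=K\min\{4L/s,\ e^{L-s/4}\}.
$$
Splitting $k$ into positive and negative parts and using the counting bound, there are at most $e^{3\sqrt{KM_s}}$ such integer vectors. For each of them, define the deterministic set
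$$
A_{s,k}=\Big\{x:\sum_j\pi_j(x)e^{sk_j/4}<e^{-3s/4}\Big\}.
$$
Rounding changes each $u_j$ by a factor of at most $e^{s/4}$. For the vector $k$ associated with $w$, we therefore have
$$
\{h_w<e^{-s}\}\subseteq A_{s,k}\subseteq\{h_w<e^{-s/2}\}.
$$
Since $H\ge1/2$ on $[0,e^{-2}]$, the second inequality in (A.4) gives $nP_n(A_{s,k})\le2te^{-s/2}$.

For any fixed set $A$, the binomial moment generating function gives $\mathbb E\exp\{nP_0(A)/2-nP_n(A)\}\le1$. Hence
$$
Y_s=\max_{\|k\|_1\le M_s}\{nP_0(A_{s,k})/2-nP_n(A_{s,k})\}-3\sqrt{KM_s}
$$
satisfies $\mathbb Ee^{Y_s}\le1$. By convexity, so does the average of the $Y_s$ over $\mathcal S$. With probability at least $1-e^{-z}$, it follows that $\sum_{s\in\mathcal S}Y_s\le z\log(t/m)$. Moreover,
$$
\sum_{s\in\mathcal S}\sqrt{KM_s}\le K\sum_{1\le s\le4L}2\sqrt{L/s}+K\sum_{s>4L}e^{-(s-4L)/8}\le K(8L+9).
$$

On the intersection of this event with (A.3), every certified $w$ therefore satisfies
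$$
\sum_{s\in\mathcal S}nP_0\{h_w<e^{-s}\}\le2\sum_{s\in\mathcal S}\big\{2te^{-s/2}+3\sqrt{KM_s}+Y_s\big\}\le C\{t+KL+z\log(t/m)\}.
$$
Insert this into (A.5), and use $KL\le2t+K\log(1/m)$ and $t=C_0(\Lambda+z)$. This proves the probability bound. Its right-hand side is at most $C(1+z)^2\{\Lambda+K\log(1/m)\}$, so integrating the tail proves the bound in expectation. $\square$

## References

[1] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press.

[2] Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

[3] Dalalyan, A. S. and Sebbar, M. (2017). Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. arXiv:1701.05009.

[4] Diebold, F. X., Shin, M. and Zhang, B. (2020). On the aggregation of probability assessments: Regularized mixtures of predictive densities for Eurozone inflation and real interest rates. arXiv:2012.11649.

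[5] Javeed, A., Kouri, D. P., Portone, T. and White, R. (2026). Duality and error for predictively oriented inference. arXiv:2608.10592.

[6] Jézéquel, R., Ostrovskii, D. M. and Gaillard, P. (2022). Efficient and near-optimal online portfolio selection. arXiv:2209.13932.

[7] McLatchie, Y., Chérief-Abdellatif, B.-E., Frazier, D. T. and Knoblauch, J. (2025). Predictively oriented posteriors. arXiv:2510.01915.

[8] Mourtada, J. (2025). Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv preprint.

[9] Orseau, L., Lattimore, T. and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. In *Algorithmic Learning Theory.* arXiv:1901.02230.

[10] Patilea, V. (2001). Convex models, MLE and misspecification. *Ann. Statist.* **29**, 94–123.

[11] van de Geer, S. (1996). Rates of convergence for the maximum likelihood estimator in mixture models. *J. Nonparametr. Statist.* **6**, 293–310.

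[12] Wright, S. J. (1997). *Primal-Dual Interior-Point Methods.* SIAM.
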